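\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\hS}{\hat\Sigma}

\title{A Short Proof of Validity and Power for the Debiased Test of High-Dimensional Mediation Effect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin, Guo, Sun and Lin proposed a debiased test for the overall mediation effect and stated a theorem on its size and power. We give a short proof for the same test. The main term of the estimation error is a single martingale when exposures, mediators and outcomes are revealed in that order, and deleting one observation shows that its variance is asymptotically deterministic. The original statement needs two corrections, as we show by counterexamples. First, the number $p$ of mediators must be $O(n)$: with one exposure, the size can tend to one whenever $p/n\to\infty$. Second, the power bound must allow for the ridge in the variance estimator. With these corrections we prove the whole theorem, including the case of a diverging number of exposures, under a weaker sparsity condition.
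\end{abstract}

\section{Introduction}

Mediation analysis asks how much of the effect of exposures $A_i\in\R^q$ on an outcome $Y_i\in\R$ passes through mediators $M_i\in\R^p$. For $n$ independent and identically distributed (i.i.d.) observations, the standard linear model is
\begin{equation}\label{model}
M_i=\beta_AA_i+E_i,\qquad Y_i=\theta_A^\top A_i+\theta_M^\top M_i+Z_i .
\end{equation}
The mediation effect is $\gamma=\beta_A^\top\theta_M\in\R^q$, and the problem is to test $\mathrm H_0:\gamma=0$ when $p$ grows with $n$.

Zhou, Wang and Zhao \cite{zhou} and Guo, Li, Liu and Zeng \cite{guoli} gave tests under conditions that restrict $\beta_A$. To remove these conditions, Lin, Guo, Sun and Lin \cite{lin} combined debiasing \cite{zz,jm14}, the variance-enhancement projection direction of Cai, Cai and Guo \cite{ccg}, and the variance ridge of \cite{group}. Later work studies other estimators, for models with interactions \cite{bo} or with non-sparse $\theta_M$ \cite{lms}. For the main theorem of \cite{lin}, on validity and power (Theorem 3 in the arXiv version), we know of no proof other than the original.

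That proof verifies Lindeberg's condition given the exposures and mediators, and quotes Lemma 1 of \cite{ccg} to control the projection directions. It has three gaps. Once exposures and mediators are given, the errors $E_i$ are no longer random. The quoted lemma concerns a deterministic loading vector, whereas here the loading is computed from the design. Finally, weak convergence of each coordinate does not justify a union bound over a diverging number of them.

Our proof writes the main term as one martingale with small weights. Because of the ridge, only absolute errors matter, so the case $\theta_M=0$ needs no separate treatment. The ridge also lets a Chernoff bound handle diverging $q$. The one nontrivial input is that the variance of the martingale is asymptotically deterministic. We prove this directly, in place of the quoted lemma, by a leave-one-out argument of the kind used in \cite{elk,jm18}. No result of \cite{lin} or \cite{ccg} is used.

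We do not prove the theorem exactly as printed, because that statement is false (Proposition \ref{prop}). We add the condition $p=O(n)$, which cannot be relaxed at all when $q=1$. We also adjust a constant in the power bound, and exclude small signals from that bound when $q=1$. The test itself is unchanged.

Section \ref{sec:test} recalls the test, Section \ref{sec:theory} states the results, and Section \ref{sec:end} concludes. The proofs are in Appendix \ref{app:proofs}, and two lemmas are in Appendix \ref{app:lemmas}.

\medskip
\noindent\textbf{Notation.} Put $d=q+p$, $\ell=\log n$ and $\rho=\sqrt{p/n}$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\Lambda_{\min}$ for the smallest eigenvalue, and $e_j$ for a canonical basis vector. The variable $G_0$ is standard normal, with distribution function $\Phi$. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$ or on the model, and $a_n\ll b_n$ means $a_n/b_n\to0$. Constants $c,C$ may change from line to line, and $n$ is always large.

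\section{The Debiased Test in High Dimensions}\label{sec:test}

\subsection{Estimating the Mediation Effect}

Stack the observations as the rows of $A,M,E,Y,Z$. Let $X=(A,M)$, $\theta=(\theta_A,\theta_M)$, $E_{M,i}=E_i^\top\theta_M$, $\hS_X=X^\top X/n$ and $\hS_A=A^\top A/n$. The least-squares estimator $\hat\beta_A=M^\top A(A^\top A)^{-1}$ gives the loadings $g_j=(0_q,\hat\beta_Ae_j)\in\R^d$. The direction $\hat u_j$ of \cite{lin} minimizes $u^\top\hS_Xu$ subject to
\begin{align}
&\|\hS_Xu-g_j\|_\infty\le\lambda\|g_j\|,\qquad |g_j^\top(\hS_Xu-g_j)|\le\lambda\|g_j\|^2,\label{con1}\\
&\|Xu\|_\infty\le\mu\|g_j\|.\label{con2}
\end{align}
Here $\lambda\asymp\sqrt{\log d/n}$ and $\mu\asymp\log n$. As is usual for such programs, the constant in $\lambda$, and then the one in $\mu$, are taken large enough. Write $b_j=\hat u_j^\top\hS_X\hat u_j$ for the optimal value. Given an initial estimator $\hat\theta$, set
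\[
\hat\gamma_j=g_j^\top\hat\theta+n^{-1}\hat u_j^\top X^\top(Y-X\hat\theta).
\]

\subsection{Test Procedure}

Let $\hat\sigma_E^2$ and $\hat\sigma_Z^2$ estimate $\sigma_E^2=\Var(E_{M,i})$ and $\sigma_Z^2=\Var(Z_i)$. Fix a ridge $\tau>0$ and a level $\alpha\in(0,1)$, and put
\[
n\hat V_{jj}=\hat\sigma_E^2(\hS_A^{-1})_{jj}+\hat\sigma_Z^2b_j+\tau,\qquad T_j=\hat\gamma_j/\hat V_{jj}^{1/2},\qquad z=\Phi^{-1}\big(1-\alpha/(2q)\big).
\]
The test rejects, written $\phi_\alpha=1$, when $\max_j|T_j|>z$. It may be defined arbitrarily if some $\hat u_j$ does not exist; we show that this event has vanishing probability.

\section{Theoretical Results}\label{sec:theory}

\subsection{Assumptions}

\begin{itemize}
\item[(A1)] The centered vector $X_i$ and the variable $Z_i$ are subGaussian with bounded parameters. The eigenvalues of $\Sigma_X=\Var(X_i)$ lie in $[c_0,C_0]$, where $c_0>0$. Moreover, $\E[E_i|A_i]=0$, $\Var(E_i|A_i)=\Sigma_E$, $\E[Z_i|X_i]=0$ and $\E[Z_i^2|X_i]=\sigma_Z^2>0$.
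\item[(A2)] $\E[|E_{M,i}|^{2+\nu}\mid A_i]\le M_0$ and $\E[|Z_i|^{2+\nu}\mid X_i]\le M_0$ for constants $\nu,M_0>0$.
\item[(A3)] $q\ll\sqrt n$, and $q\lesssim p^\zeta$ for a constant $\zeta>0$.
\item[(B1)] $\|\hat\theta-\theta\|_1\lesssim s\sqrt{\log d/n}$ with probability tending to one.
\item[(B2)] $\hat\sigma_E^2-\sigma_E^2\to0$ and $\hat\sigma_Z^2-\sigma_Z^2\to0$ in probability.
\end{itemize}
Each of these is implied by its counterpart in \cite{lin}. Let $\Xi(s)$ be the class of models satisfying (A1), (A2) and $\sum_k\min\{|\theta_k|/(\sigma_Z\sqrt{2\log d/n}),1\}\le s$. Since the conclusions are uniform over $\Xi(s)$, (B1) and (B2) are understood to hold along every sequence of models in it.

Write $\Sigma_A=\Var(A_i)$. As $\beta_A=\E[M_iA_i^\top]\Sigma_A^{-1}$ and $\Sigma_E$ is a Schur complement in $\Sigma_X$, we have
\begin{equation}\label{basic}
\|\beta_A\|\le C_0/c_0,\qquad c_0I_p\preceq\Sigma_E\preceq C_0I_p,\qquad \|\theta_M\|^2\le\sigma_E^2/c_0\lesssim1 .
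\end{equation}

In \cite{lin} it is further assumed that $\PP(\|E_i\|\ge t\mid A_i)\le2e^{-t^2/(2\sigma^2)}$ for a parameter $\sigma$. We do not use this. It implies $c_0p\le\E\|E_i\|^2\le4\sigma^2$. Hence our condition $p\lesssim n$ is automatic if $\sigma$ is read as a constant, or even as $O(\sqrt n)$.

\subsection{Validity and Consistency}

We begin with the distribution of $\hat\gamma$.

\begin{theorem}\label{thm1}
Assume (A1)--(A3), (B1), (B2) and $p\lesssim n$. Along any sequence of models there are deterministic numbers $0\le\omega_j\le C$ and random vectors $W,B$ with the following properties.
\begin{itemize}
\item[(a)] With probability tending to one, $\sqrt n(\hat\gamma-\gamma)=W+B$ and $\|B\|_\infty\lesssim s\log d/\sqrt n$. Also $\max_j|n\hat V_{jj}-\omega_j^2-\tau|\to0$ in probability.
\item[(b)] If $\omega_j\to\omega$, then $W_j\to N(0,\omega^2)$ in distribution.
\item[(c)] For each fixed $\epsilon>0$ there are events $\mathcal E_n$ with $\PP(\mathcal E_n)\to1$ such that, for either sign,
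\[
\PP(\pm W_j\ge x,\ \mathcal E_n)\le\exp\Big\{-\frac{x^2}{2(\omega_j^2+\epsilon)}\Big\}\qquad(1\le j\le q,\ 0\le x\le\ell).
\]
\end{itemize}
\end{theorem}

Thus the studentized error has limiting variance $\omega^2/(\omega^2+\tau)$. This corrects the value one in Theorem 2 of \cite{lin}.

Let $\mathcal H_0(s)$ and $\mathcal H_1(s,\delta)$ consist of the models in $\Xi(s)$ with $\gamma=0$ and $\gamma=\delta/\sqrt n$, respectively, where $\delta$ may depend on $n$. Put $\delta_{\max}=\|\delta\|_\infty$ and
\[
F(\alpha,x,q)=q\{\Phi(x+z)-\Phi(x-z)\}=q\,\PP(|G_0+x|\le z).
\]

\begin{theorem}\label{thm2}
Assume (A1)--(A3), (B1), (B2), $p\lesssim n$ and $s\log d\ll\sqrt n$. Let $\alpha\in(0,1)$.
\begin{itemize}
\item (Validity). $\displaystyle\limsup_{n\to\infty}\ \sup_{\mathcal H_0(s)}\PP(\phi_\alpha=1)\le\alpha$.
\item (Power). There are constants $c_*,C_*>0$ such that, if $q\ge2$ or $\delta_{\max}\ge C_*$, then for any $0\le\Delta_n\le c_*\delta_{\max}$,
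\[
\liminf_{n\to\infty}\ \inf_{\mathcal H_1(s,\delta)}\big[\PP(\phi_\alpha=1)-\{1-F(\alpha,\Delta_n,q)\}\big]\ge0 .
\]
In particular, the ratio of the power to $1-F(\alpha,\Delta_n,q)$ is asymptotically at least one whenever the latter has a positive limit.
\end{itemize}
\end{theorem}

The sparsity condition in \cite{lin} is the stronger $sq\log d\ll\sqrt n$. The power bound there uses $\Delta_n=C\delta_{\max}/(\pi_n+C)$, where
\[
\pi_n=\sigma\sqrt{\log(pn)/n}+\max_j\|\beta_Ae_j\|.
\]
Theorem \ref{thm2} always allows $\Delta_n=c_*\delta_{\max}/(\pi_n+1)$, which is the same expression with two different constants. It allows the printed expression whenever $\pi_n$ is bounded away from zero, for instance when $p\asymp n$. The next result shows why the corrections are needed.

\begin{proposition}\label{prop}
Let $q=1$. The following examples satisfy all the assumptions of \cite{lin}, with $\sigma\asymp\sqrt p$.
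\begin{itemize}
\item[(a)] For every sequence $p$ with $p/n\to\infty$ and $\log p\ll\sqrt n$, there are null models and initial estimators for which $\PP(\phi_\alpha=1)\to1$. If $p\ge n^2$, one can take $s=1$ and let $\hat\theta$ be the Lasso.
\item[(b)] For $p=\lfloor\sqrt n\rfloor$ and each fixed $\delta>0$, there are models in $\mathcal H_1(1,\delta)$ with $\pi_n\to0$ and $\PP(\phi_\alpha=1)\to\PP(|G_0+\delta|>z\sqrt{1+\tau})$.
\end{itemize}
\end{proposition}

In (b) the printed $\Delta_n$ tends to $\delta$ for every $C$, and the limiting power is strictly below $1-F(\alpha,\delta,1)$. For small $\delta$ it is even below $\alpha$, while $1-F(\alpha,x,1)\ge\alpha$ for all $x$. So no choice of $\Delta_n$ works for small signals when $q=1$.

\section{Concluding Remarks}\label{sec:end}

The test of \cite{lin} is valid on the whole composite null hypothesis when $p=O(n)$, a range that includes the choice $p=n$ in their simulations. When $p\gg n$, the norm of the estimated loading diverges and loosens the bias constraint, but the variance need not grow with it. A guarantee in that range requires further assumptions or a different program.

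\appendix

\section{Proofs for Theorems \ref{thm1} and \ref{thm2} and Proposition \ref{prop}}\label{app:proofs}

We use three standard bounds for subGaussian vectors. Under (A1) and $d\lesssim n$, each holds with probability $1-O(n^{-5})$.
\begin{itemize}
\item[(F1)] For a fixed subspace of dimension $k$, we have $|x^\top(\hS_X-\Sigma_X)y|\lesssim\|x\|\|y\|\sqrt{(k+\ell)/n}$ for all $x,y$ in it \cite[Theorem 4.6.1]{ver}.
\item[(F2)] For a fixed matrix $H$ of rank $k$, we have $\|HX_i\|\lesssim\|H\|\sqrt{k+\ell}$ \cite{hkz}.
\item[(F3)] For all $x\in\R^d$, we have $\|x\|\lesssim\|Xx\|/\sqrt n+\sqrt{\ell/n}\,\|x\|_1$. This is the usual restricted eigenvalue bound \cite{lw}.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{thm1}]
Let $a_{ij}=e_j^\top(A^\top A)^{-1}A_i$. By \eqref{model}, $g_j^\top\theta=\gamma_j+\sum_ia_{ij}E_{M,i}$. Hence $\sqrt n(\hat\gamma_j-\gamma_j)=W_j+B_j$ with
\begin{equation}\label{decomp}
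W_j=\sum_{i=1}^n\sqrt n\,a_{ij}\,E_{M,i}+\sum_{i=1}^n\frac{X_i^\top\hat u_j}{\sqrt n}\,Z_i,\qquad B_j=\sqrt n\,(\hS_X\hat u_j-g_j)^\top(\theta-\hat\theta).
\end{equation}
By Lemma \ref{lem2}, (F1) and (F2), with probability tending to one all $\hat u_j$ exist and
\[
\|\hS_A^{-1}-\Sigma_A^{-1}\|\ll1,\qquad \max_j\|g_j\|\le\|\hS_X\|\|\hS_A^{-1}\|\lesssim1,\qquad \max_i\|A_i\|\ll n^{1/4}.
\]
Then \eqref{con1} and (B1) give the bound on $B$. Define $\omega_j^2=\sigma_E^2(\Sigma_A^{-1})_{jj}+\sigma_Z^2\bar b_j$, with $\bar b_j$ from Lemma \ref{lem2}. That lemma and (B2) complete (a).

On the same event, using \eqref{con2}, all $2n$ weights in each $W_j$ are at most $n^{-1/4}$ in absolute value. We may therefore replace by zero any weight that is larger or undefined. Now reveal $A$, then $M_1,\dots,M_n$, then $Z_1,\dots,Z_n$. The first $n$ weights depend only on $A$, and the others only on $X$. By (A1), $W_j$ is a sum of $2n$ martingale differences. Their conditional variances add up to
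\[
\sigma_E^2(\hS_A^{-1})_{jj}+\sigma_Z^2b_j=\omega_j^2+o_P(1),
\]
uniformly in $j$, outside an event of vanishing probability. By (A2), their conditional absolute moments of order $2+\nu$ add up to $O_P(n^{-\nu/4})$. Convergence of the first sum to a constant and of the second to zero are the hypotheses of the martingale central limit theorem \cite[Corollary 3.1]{hh}. This gives (b).

For (c) we use the exponential supermartingale, as in \cite{freedman}. By \eqref{basic}, $E_{M,i}$ is subGaussian with a bounded parameter. Let $\mathcal E_n$ be the event that, for every $j$, all increments are at most $y=n^{-1/4}\ell$ in absolute value and the conditional variances add up to at most $\omega_j^2+\epsilon/2$. Then $\PP(\mathcal E_n)\to1$. For $t\ge0$ and $u\in\R$ we have $e^{t\min(u,y)}\le1+tu+t^2u^2e^{ty}/2$. Applying this to the successive increments gives
\[
\PP(\pm W_j\ge x,\ \mathcal E_n)\le\exp\{-tx+t^2e^{ty}(\omega_j^2+\epsilon/2)/2\}.
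\]
Take $t=x/(\omega_j^2+\epsilon)$, and note that $ty\to0$ uniformly for $x\le\ell$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
It suffices to treat an arbitrary sequence of models, and we may pass to subsequences. By Theorem \ref{thm1}(a), $\|B\|_\infty=o_P(1)$.

\emph{Validity.} Suppose that $q$ is constant and each $\omega_j$ converges. Each $T_j$ then has a centered normal limit with variance less than one. The union bound gives limiting size at most $q\cdot\alpha/q=\alpha$.

Suppose instead that $q\to\infty$, so that $z^2\sim2\log q$. With probability tending to one, rejection forces $|W_j|\ge z(\omega_j^2+\tau/2)^{1/2}$ for some $j$. Since the $\omega_j$ are bounded, Theorem \ref{thm1}(c) with $\epsilon=\tau/4$ bounds the size by $2qe^{-(1+c)z^2/2}+o(1)\to0$.

\emph{Power.} Choose a constant $\Omega$ with $\Omega^2\ge\max_k\omega_k^2+2\tau$, and an index $j$ with $|\delta_j|=\delta_{\max}$. With probability tending to one, acceptance forces $|W_j+\delta_j|\le z\Omega$. Let $K\ge2\Omega$ be a constant. If $\delta_{\max}\ge Kz$, Theorem \ref{thm1}(c) with $x=\min(\delta_{\max}/2,\ell)$ gives
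\[
\PP(\phi_\alpha=0)\le e^{-\delta_{\max}^2/(8\Omega^2)}+o(1).
\]
On the other hand,
\[
F(\alpha,\Delta_n,q)=q\,e^{-\Delta_n^2/2}\int_{-z}^z\cosh(\Delta_nu)\,d\Phi(u)\ge(1-\alpha)e^{-\Delta_n^2/2}.
\]
As $z\ge\Phi^{-1}(1-\alpha/2)>0$, we get $\PP(\phi_\alpha=0)\le F+o(1)$ once $c_*\le1/(4\Omega)$ and $K$ is large. This settles $q=1$, with $C_*=K\Phi^{-1}(1-\alpha/2)$.

There remains the case $q\ge2$ and $\delta_{\max}<Kz$. Here $z\ge\Phi^{-1}(1-\alpha/4)>\Phi^{-1}(3/4)$. For small $c_*$ we thus have $z-\Delta_n\ge(1-c_*K)z\ge\Phi^{-1}(3/4)$. Then $F\ge2\PP(|G_0|\le z-\Delta_n)\ge1$, and there is nothing to prove.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
(a) Let $A_i$ be a random sign, $Z_i\sim N(0,1)$ and $M_i=\varepsilon_iG_i$, where $\varepsilon_i$ is Bernoulli$(1/2)$ and $G_i\sim N(0,I_p)$, all independent. Let $Y_i=A_i+Z_i$, so that $\beta_A=0$ and $\theta_M=0$. Use any variance estimators satisfying (B2). The following statements hold with probability tending to one.

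Let $I=\{i:\varepsilon_i=1\}$, so $|I|\sim n/2$. Let $A_I$ be $A$ with its entries outside $I$ set to zero. Since $p/n\to\infty$, the block of $MM^\top/p$ indexed by $I$ is within $o(1)$ of the identity in spectral norm \cite[Theorem 4.6.1]{ver}. Hence, with $g=g_1=(0,M^\top A/n)$,
\begin{equation}\label{cex}
\|g\|^2\sim\rho^2/2,\qquad \|Xg-\rho^2A_I\|\ll\rho^2\sqrt n .
\end{equation}
Also, the vectors $w=Xu$ are exactly those that are proportional to $A$ outside $I$.

The vector $w=A_I-(|I|/|I^c|)A_{I^c}$ satisfies $X^\top w/n=g$ exactly, and $\|w\|_\infty\le2$. So the program is feasible and $b_1\le4$, although $\|g\|\to\infty$. In particular, $W_1$ in \eqref{decomp} and $n\hat V_{11}$ are $O_P(1)$.

Let $\hat w=X\hat u_1$. The second constraint in \eqref{con1}, together with \eqref{cex}, gives $A_I^\top\hat w/n\to1/2$. Shrinking the entries of $\hat w$ outside $I$ can violate only the constraint $|A^\top w|/n\le\lambda\|g\|$. By optimality, either this constraint is tight or those entries vanish. In both cases
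\[
|e_1^\top(\hS_X\hat u_1-g)|=|A^\top\hat w|/n\ge\min(\lambda\|g\|,1/3).
\]

The Lasso minimizes $\|Y-Xx\|^2/n+\lambda_n\|x\|_1$, where $\lambda_n=C\sqrt{\log d/n}$ and $C$ is large. It equals $(1+A^\top Z/n-\lambda_n/2)e_1$. Indeed, the residual of this vector is independent of $M$ and has norm $O(\sqrt n)$, so the optimality conditions for the mediator coordinates hold strictly. Let $\hat\theta$ be the Lasso minus $(s-1)\lambda_ne_1/2$, where $s\ge1$. This shift preserves (B1), and $\theta-\hat\theta=(1+o_P(1))s\lambda_ne_1/2$. By \eqref{decomp},
\[
|B_1|\gtrsim\min\big(\rho s\log p/\sqrt n,\ s\sqrt{\log p}\big).
\]
This diverges for $s=\max(1,\sqrt{n/\rho}/\log p)$, which satisfies $s\log p\ll\sqrt n$. It also diverges for $s=1$ if $p\ge n^2$. Hence $|T_1|\to\infty$ in probability.

(b) Let $A_i$ and the coordinates of $E_i$ be independent random signs, and let $Z_i\sim N(0,1)$ be independent of them. Take $\theta_A=0$, $\theta_M=e_1$ and $\beta_A=\delta e_1/\sqrt n$. With $\sigma=\sqrt p$ we have $\pi_n\to0$. By \eqref{con2}, $b_1\le\mu^2\|g_1\|^2=O_P(\ell^2p/n)$. So $\omega_1\to1$, and Theorem \ref{thm1} gives $T_1\to(G_0+\delta)/\sqrt{1+\tau}$ in distribution.
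\end{proof}

\section{Lemmas}\label{app:lemmas}

Assume (A1), (A3) and $p\lesssim n$ throughout. Fix $j$, and write $g=g_j$, $r=\|g\|$ and $\bar g=(0_q,\beta_Ae_j)$. Unless stated otherwise, bounds hold with probability $1-O(n^{-3})$. By (F1), $\|X\|\lesssim\sqrt n$ and $r\lesssim1$. Also by (F1), there is a constant $\rho_0>0$ such that
\begin{equation}\label{dich}
\rho\ge\rho_0\qquad\text{or}\qquad\Lambda_{\min}(\hS_X)\ge c_0/2 .
\end{equation}
The first lemma says that estimation noise keeps $g$ away from zero and from sparse vectors.

\begin{lemma}\label{lem1}
For each fixed $\kappa\ge1$, $r\gtrsim\rho$ with probability $1-O(p^{-\kappa}+n^{-3})$. If $\rho\ge1/\ell$, then
\begin{equation}\label{tbound}
\rho^2|t|\lesssim\rho\,\|X(x+tg)\|/\sqrt n+\sqrt{\ell/n}\,\|x\|_1\qquad\text{for all }x\in\R^d,\ t\in\R .
\end{equation}
\end{lemma}

\begin{proof}
The vectors $\eta_i=(A_i^\top\Sigma_A^{-1}e_j)\,(0_q,E_i)$ are i.i.d.\ and centered, and $\E\|\eta_i\|^2=(\Sigma_A^{-1})_{jj}\operatorname{tr}\Sigma_E\asymp p$. For fixed $y$, the variable $y^\top\eta_i$ is a product of two linear forms in $X_i$, so its $L^{4\kappa}$ norm is $O(\|y\|)$. By (F1) and $q\ll\sqrt n$,
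\begin{equation}\label{lin}
\Big\|g-\bar g-\frac1n\sum_i\eta_i\Big\|\le\|E^\top A/n\|\,\|\hS_A^{-1}-\Sigma_A^{-1}\|\lesssim\frac{\sqrt{(d+\ell)(q+\ell)}}{n}\ll\rho .
\end{equation}

Burkholder's inequality \cite[Theorem 2.10]{hh} bounds the $L^{2\kappa}$ norm of a sum of $n$ martingale differences by $C_\kappa\sqrt n$ times the largest of their norms. Fix $y$ and $n/3\le k\le n$. Put $S_i=ny+\eta_1+\dots+\eta_i$ and $N=\E\|S_k\|^2\asymp n^2\|y\|^2+np$. Applied to each coordinate, the inequality shows that $\|S_i\|$ has $L^{2\kappa}$ norm $O(\sqrt N)$. Since $p\lesssim\sqrt N$, so does each term of the martingale
\[
\|S_k\|^2-N=\sum_{i\le k}\big(2\eta_i^\top S_{i-1}+\|\eta_i\|^2-\E\|\eta_i\|^2\big).
\]
The sum therefore has norm $O(\sqrt{nN})=O(N/\sqrt p)$. By Markov's inequality,
\begin{equation}\label{size}
\|S_k\|/n\asymp\|y\|+\rho\qquad\text{with probability }1-O(p^{-\kappa}).
\end{equation}
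Taking $y=\bar g$ and $k=n$, and using \eqref{lin}, proves the first claim.

Now let $\rho\ge1/\ell$, so that $p^{-4}\le n^{-3}$. Split $n^{-1}\sum_i\eta_i=\eta'+\eta''$ according to the two halves of the sample. Both parts have norm $\asymp\rho$ by \eqref{size}. Let $\hS''$ be the sample covariance of the second half, and put $m=\hS''\eta'$.

Given the first half, (F1) yields $m^\top\eta'\gtrsim\rho^2$. Given the second half, (F1) yields $|m^\top y|=|(\hS''y)^\top\eta'|\lesssim\sqrt{\ell/n}$ for each $y\in\{e_1,\dots,e_d,\bar g+\eta''\}$. Together with \eqref{lin}, these bounds give
\[
m^\top g\gtrsim\rho^2,\qquad\|m\|_\infty\lesssim\sqrt{\ell/n}.
\]
By Cauchy--Schwarz, $|m^\top v|\lesssim\rho\|Xv\|/\sqrt n$ for all $v$. The identity $t\,m^\top g=m^\top(x+tg)-m^\top x$ now proves \eqref{tbound}.
\end{proof}

\begin{lemma}\label{lem2}
With probability tending to one, all $q$ programs \eqref{con1}--\eqref{con2} are feasible. There are deterministic $0\le\bar b_j\le C$ such that $\max_j|b_j-\bar b_j|\to0$ in probability.
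\end{lemma}

\begin{proof}
Call $\rho<1/\ell$ Case I and $\rho\ge1/\ell$ Case II. In Case II, $d\asymp p$ and $\log d\ge\ell/2$. In Steps 1 and 2 we work on the event $r\gtrsim\rho$.

\emph{Step 1: a candidate that ignores \eqref{con2}.} We construct $v$ satisfying \eqref{con1} and $\|v\|\lesssim r$, and write $R=\hS_Xv-g$. In Case I take $v=\hS_X^{-1}g$, so $R=0$.

In Case II we use the dual form of the program, as in \cite{ccg}. Minimize
\[
Q(x,t)=\|Xv\|^2/n-2g^\top v+2\lambda r(\|x\|_1+r|t|),\qquad v=x+tg .
\]
For all $(x,t)$ we have $\|v\|\le C_1(\|Xv\|/\sqrt n+\sqrt{\ell/n}\,\|x\|_1)$. This is immediate under the second alternative in \eqref{dich}. Under the first, apply (F3) to $x$ and bound $|t|$ by \eqref{tbound}. Once $\lambda\ge2C_1\sqrt{\ell/n}$, it follows that
\[
Q(x,t)\ge\big(\|Xv\|/\sqrt n-C_1r\big)^2-C_1^2r^2+\lambda r(\|x\|_1+r|t|).
\]
So a minimizer exists; take the one of least norm. Since $Q(x,t)\le Q(0,0)=0$, it satisfies the first two of the bounds
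\begin{equation}\label{dual}
\|v\|\lesssim r,\qquad\lambda(\|x\|_1+r|t|)\lesssim r,\qquad|t|\lesssim r\sqrt\ell/\rho .
\end{equation}
The third follows from \eqref{tbound}, because $Q(x,t)\le Q(v,0)$ gives $\|x\|_1\le\|v\|_1\lesssim\sqrt p\,r$.

The first-order conditions say that $v$ satisfies \eqref{con1} and that
\begin{equation}\label{kkt}
v^\top R=-\lambda r\|x\|_1-\lambda r^2|t| .
\end{equation}
Any $u$ satisfying \eqref{con1} thus has $v^\top(\hS_Xu-g)\ge v^\top R$, that is, $v^\top\hS_X(u-v)\ge0$. So in Case II, $v$ minimizes $u^\top\hS_Xu$ subject to \eqref{con1}.

\emph{Step 2: deleting one observation.} Fix $i$. A tilde marks the same construction with row $i$ of $X$ set to zero. These objects are independent of $X_i$. They come from a sample of size $n-1$, so they obey the same bounds. Let $h=g-\tilde g$. The rank-one update formula for least squares gives
\[
h=a_{ij}\,(0_q,\ M_i-\tilde\beta_AA_i)=a_{ij}\,X^\top\{e_i-\tilde A(\tilde A^\top\tilde A)^{-1}A_i\},
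\]
where $a_{ij}=e_j^\top(A^\top A)^{-1}A_i$ satisfies $|a_{ij}|\le|e_j^\top(\tilde A^\top\tilde A)^{-1}A_i|$. Given the other rows, (F2) and the first expression for $h$ yield
\begin{equation}\label{loo}
\begin{gathered}
|a_{ij}|\lesssim\sqrt\ell/n,\qquad\|h\|\lesssim\sqrt{\ell(p+\ell)}/n,\qquad|X_i^\top\tilde v|\lesssim\sqrt\ell\,\tilde r,\\
|h^\top y|\lesssim\ell\|y\|/n\quad\text{for }y\in\{\tilde g,\tilde v,\tilde R\}.
\end{gathered}
\end{equation}
In particular $\|h\|\lesssim\rho\ell/\sqrt n\ll r$, so $\tilde r\asymp r$. Moreover, $|h^\top y|\lesssim\rho\ell\|Xy\|/n$ for all $y$. If $\rho\ge\rho_0$, this follows from the second expression for $h$, in which the vector in braces has bounded norm. Otherwise it follows from the bound on $\|h\|$ and \eqref{dich}.

Put $\Gamma=\|X(v-\tilde v)\|$, $D=v^\top(R-\tilde R)$ and $\tilde D=\tilde v^\top(\tilde R-R)$. We have
\begin{equation}\label{diff}
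R-\tilde R=\hS_X(v-\tilde v)+X_iX_i^\top\tilde v/n-h .
\end{equation}
Taking the inner product with $n(v-\tilde v)$ gives
\begin{equation}\label{sum}
n(D+\tilde D)=\Gamma^2+O(\ell r\Gamma).
\end{equation}
We claim that
\begin{equation}\label{claim}
n\max(D,\tilde D)\le C\ell r(\Gamma+\ell r).
\end{equation}
In Case I, $D=\tilde D=0$. In Case II, \eqref{kkt}, the constraints on $\tilde R$, and \eqref{dual} give
\[
D\le\lambda\|x\|_1(\tilde r-r)+\lambda|t|(\tilde r^2-r^2)+|t||h^\top\tilde R|\le C|r^2-\tilde r^2|+C(r\sqrt\ell/\rho)|h^\top\tilde R| .
\]
By symmetry, the last bound holds for $\tilde D$ with $R$ in place of $\tilde R$. Now $\ell r\gtrsim1$ and $\|\tilde R\|\le\sqrt d\,\lambda\tilde r\lesssim\rho\sqrt\ell\,r$. Also $\|R-\tilde R\|\lesssim(\Gamma+\ell r)/\sqrt n$ by \eqref{diff}. Hence \eqref{loo} gives
\begin{align*}
|r^2-\tilde r^2|&\le2|h^\top\tilde g|+\|h\|^2\lesssim\ell^2r^2/n,\\
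\max(|h^\top\tilde R|,|h^\top R|)&\le|h^\top\tilde R|+\|h\|\|R-\tilde R\|\lesssim\rho\sqrt\ell\,(\Gamma+\ell r)/n .
\end{align*}
This proves \eqref{claim}.

Together, \eqref{sum} and \eqref{claim} imply $\Gamma\lesssim\ell r$, and then $|D|+|\tilde D|\lesssim\ell^2r^2/n$. Let $f=\|Xv\|^2/n$ and $\tilde f=\|\tilde X\tilde v\|^2/n$. Expanding $f$ around $\tilde v$ and using \eqref{diff} gives
\[
f-\tilde f=\Gamma^2/n-2\tilde D+2h^\top\tilde v-(X_i^\top\tilde v)^2/n .
\]
We conclude that
\begin{equation}\label{final}
|X_i^\top v|\le\Gamma+|X_i^\top\tilde v|\lesssim\ell r,\qquad|f-\tilde f|\lesssim\ell^2/n .
\end{equation}

\emph{Step 3: conclusion.} The first bound in \eqref{final} is constraint \eqref{con2}. It holds for all $i$ and $j$ outside an event of probability $O(qp^{-\kappa}+qn^{-2})$. If $d>\ell$, then $p\to\infty$ by (A3), and this probability vanishes for $\kappa>\zeta$. If $d\le\ell$, then (F2) gives $|X_i^\top v|\le\|X_i\|\|v\|\lesssim\sqrt\ell\,r$ directly. This proves feasibility.

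In Case I, $\sqrt d\,\lambda\to0$ and $\|\hS_X-\Sigma_X\|=o_P(1)$. So \eqref{con1} gives $\|\hS_X\hat u_j-\bar g\|=o_P(1)$ uniformly in $j$, and we may take $\bar b_j=\bar g^\top\Sigma_X^{-1}\bar g$.

In Case II, $v$ is optimal for the full program, so $b_j=f\le C_2$ for a constant $C_2$. Truncate $f$ and $\tilde f$ at $C_2$, and set them equal to $C_2$ where undefined. The Efron--Stein inequality \cite[Theorem 3.1]{blm} states that $\Var f\le\sum_i\E(f-f_i)^2$ whenever each $f_i$ does not depend on $X_i$. By \eqref{final},
\[
\Var f\lesssim n(\ell^4/n^2+n^{-3})\lesssim\ell^4/n .
\]
Take $\bar b_j=\E f$. Since $q\ell^4/n\to0$, Chebyshev's inequality and a union bound over $j$ finish the proof.
\end{proof}

\end{document}
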